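# A Short Proof of Cordaro's Theorem on a Minimax Problem of Ricceri

Claude

*Autonomous unpublished manuscript*

Let $X$ be a non-empty weakly closed subset of a real reflexive Banach space, and let $\Phi,\Psi:X\to\mathbb R$ be weakly sequentially lower semicontinuous, with $\Phi+\lambda\Psi$ coercive for all $\lambda\ge0$. We give a short elementary proof of Cordaro's theorem: the minimax equality for $\Phi(x)+\lambda\Psi(x)+h(\lambda)$ on $X\times[0,+\infty[$ holds for all real-valued concave $h$ if and only if it holds for all linear $h$, and this is in turn equivalent to an inequality between difference quotients. The passage from linear to concave $h$ uses a single affine majorant of $h$, and no approximation.

*Keywords:* Minimax equality; Concave function; Sandwich theorem; Coercive functional

*AMS Subject Classification:* 49J35

## 1. INTRODUCTION

In this note $E$ denotes a real reflexive Banach space and $X$ a non-empty weakly closed subset of $E$. The functionals $\Phi,\Psi:X\to\mathbb R$ are weakly sequentially lower semicontinuous, and for every $\lambda\ge0$ the functional $\Phi+\lambda\Psi$ is coercive, that is, its sublevel sets are bounded.

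Ricceri's three critical points theorem [4,5] requires a continuous concave function $h$ satisfying

$$
\sup_{\lambda\ge0}\inf_{x\in X}\bigl(\Phi(x)+\lambda\Psi(x)+h(\lambda)\bigr)<\inf_{x\in X}\sup_{\lambda\ge0}\bigl(\Phi(x)+\lambda\Psi(x)+h(\lambda)\bigr).
$$

Ricceri asked ([4], Remark 5.2) whether such an $h$ can exist when no linear function works. Cordaro [1] proved that it cannot. His proof treats linear functions on compact intervals, then piecewise affine concave functions by induction, and finally general concave functions by approximation and two further limits. He later extended the reduction to arbitrary intervals [2]. Mosconi [3] obtained a version for parameters in $\mathbb R^N$ as an application of his characterisation of the strict minimax inequality by superdifferentials. (Our account of [2,3] is based on their abstracts.)

Our purpose is to prove the whole of Theorem 1 of [1] directly. Put

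$$
v(\rho)=\inf\{\Phi(x):x\in X,\ \Psi(x)\le\rho\},\qquad \inf\emptyset=+\infty .
$$

**Theorem 1** (Cordaro) *For $X,\Phi,\Psi$ as above, these three conditions are equivalent.*

(i) *For all $\rho\in\mathbb R$,*

$$
\sup_{\lambda\ge0}\inf_{x\in X}\bigl(\Phi(x)+\lambda(\Psi(x)-\rho)\bigr)=\inf_{x\in X}\sup_{\lambda\ge0}\bigl(\Phi(x)+\lambda(\Psi(x)-\rho)\bigr).
$$

(ii) *For all $\rho\in\,]\inf_X\Psi,\sup_X\Psi[$,*

$$
\sup_{\Psi(x)>\rho}\frac{\Phi(x)-v(\rho)}{\rho-\Psi(x)}\le\inf_{\Psi(x)<\rho}\frac{\Phi(x)-v(\rho)}{\rho-\Psi(x)}.
$$

(iii) *For all concave $h:[0,+\infty[\,\to\mathbb R$,*

$$
\sup_{\lambda\ge0}\inf_{x\in X}\bigl(\Phi(x)+\lambda\Psi(x)+h(\lambda)\bigr)=\inf_{x\in X}\sup_{\lambda\ge0}\bigl(\Phi(x)+\lambda\Psi(x)+h(\lambda)\bigr).
$$

The value $+\infty$ is allowed in (i) and (iii), and $h$ need not be continuous at $0$. The further hypotheses of [1] ($E$ separable, $X$ unbounded, $\Phi$ and $\Psi$ non-constant) are not needed.

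The main implication is (i) $\Rightarrow$ (iii), and it rests on one observation. If the left side of (iii) is finite, then $h$ has an affine majorant which gives the same left side. Replacing $h$ by this majorant cannot decrease the right side, so equality for the majorant forces equality for $h$.

The majorant comes from Lemma 1 below. This is the one-dimensional case of the classical sandwich theorem, a form of Fenchel's duality theorem ([6], Theorem 31.1). We prove it by the familiar comparison of slopes from the proof of the Hahn–Banach theorem. For (ii) $\Rightarrow$ (i) we follow Cordaro's argument, merging his cases with $\rho\le\inf_X\Psi$ into one.

## 2. A PRELIMINARY LEMMA

**Lemma 1** *Let $f,g:[0,+\infty[\,\to\mathbb R$ be concave, and suppose that $f+g\le c$ for some $c\in\mathbb R$. Then there is $\rho\in\mathbb R$ such that*

$$
f(s)+g(t)-c\le\rho\,(s-t)\qquad\text{for all } s,t\ge0. \tag{1}
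$$

**Proof** Take $s,t,s',t'\ge0$ with $a=s-t>0$ and $b=t'-s'>0$, and put

$$
\lambda=\frac{bs+as'}{a+b}=\frac{bt+at'}{a+b}.
$$

By concavity,

$$
b\bigl(f(s)+g(t)-c\bigr)+a\bigl(f(s')+g(t')-c\bigr)\le(a+b)\bigl(f(\lambda)+g(\lambda)-c\bigr)\le0 .
$$

Division by $ab$ gives

$$
\frac{f(s)+g(t)-c}{s-t}\le\frac{f(s')+g(t')-c}{s'-t'} .
$$

Hence some real $\rho$ lies between all the quotients on the left and all those on the right. This gives (1) for $s\ne t$. For $s=t$, (1) is the hypothesis. $\square$

## 3. PROOF OF THEOREM 1

For $\lambda\ge0$ and $\rho\in\mathbb R$, put

$$
m(\lambda)=\inf_{x\in X}\bigl(\Phi(x)+\lambda\Psi(x)\bigr),\qquad w(\rho)=\sup_{\lambda\ge0}\bigl(m(\lambda)-\lambda\rho\bigr).
$$

The sublevel sets of $\Phi+\lambda\Psi$ are bounded and weakly sequentially closed, hence weakly sequentially compact, so this functional attains its infimum. Thus $m$ is real-valued. It is concave, being an infimum of affine functions.

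The left side of (i) is $w(\rho)$. The right side is $v(\rho)$, because the inner supremum equals $\Phi(x)$ if $\Psi(x)\le\rho$ and $+\infty$ otherwise. Since $\sup\inf\le\inf\sup$ always holds, only the reverse inequality needs proof in (i) and (iii).

**(i) $\Rightarrow$ (iii)**

The left side of (iii) is $c=\sup_{\lambda\ge0}(m(\lambda)+h(\lambda))$, and we may assume that $c<+\infty$. Lemma 1, applied to $m$ and $h$, gives $\rho\in\mathbb R$ with

$$
m(s)-\rho s\le c-\rho\lambda-h(\lambda)\qquad\text{for all } s,\lambda\ge0 .
$$

Taking the supremum over $s$, we find that $w(\rho)$ is finite and

$$
h(\lambda)\le c-w(\rho)-\rho\lambda\qquad\text{for all }\lambda\ge0 .
$$

Therefore

$$
\inf_{x\in X}\sup_{\lambda\ge0}\bigl(\Phi(x)+\lambda\Psi(x)+h(\lambda)\bigr)\le c-w(\rho)+\inf_{x\in X}\sup_{\lambda\ge0}\bigl(\Phi(x)+\lambda(\Psi(x)-\rho)\bigr)=c,
$$

where the last equality is (i).

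**(iii) $\Rightarrow$ (i)**

Take $h(\lambda)=-\rho\lambda$.

**(i) $\Rightarrow$ (ii)**

Let $x,y\in X$ satisfy $a=\Psi(x)-\rho>0$ and $b=\rho-\Psi(y)>0$. Then $m(0)\le v(\rho)\le\Phi(y)$, so $v(\rho)$ is finite. For every $\lambda\ge0$,

$$
(a+b)\bigl(m(\lambda)-\lambda\rho\bigr)\le b\bigl(\Phi(x)+\lambda a\bigr)+a\bigl(\Phi(y)-\lambda b\bigr)=b\,\Phi(x)+a\,\Phi(y).
$$

Taking the supremum over $\lambda$ and using (i), we get $(a+b)v(\rho)\le b\,\Phi(x)+a\,\Phi(y)$, that is,

$$
\frac{\Phi(x)-v(\rho)}{-a}\le\frac{\Phi(y)-v(\rho)}{b}.
$$

As $x$ and $y$ were arbitrary, (ii) follows.

**(ii) $\Rightarrow$ (i)**

We show that $v(\rho)\le w(\rho)$ for each $\rho\in\mathbb R$.

If $\rho\ge\sup_X\Psi$, then $v(\rho)=m(0)\le w(\rho)$.

If $\inf_X\Psi<\rho<\sup_X\Psi$, then $v(\rho)$ is finite. Let $\lambda$ be the right side of (ii). It is the infimum of a non-empty set of non-negative numbers, so $0\le\lambda<+\infty$. We have

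$$
\Phi(x)-v(\rho)\ge\lambda\bigl(\rho-\Psi(x)\bigr)\qquad\text{for all }x\in X .
$$

Indeed, this follows from the choice of $\lambda$ when $\Psi(x)<\rho$, from (ii) when $\Psi(x)>\rho$, and from the definition of $v$ when $\Psi(x)=\rho$. Hence $v(\rho)\le m(\lambda)-\lambda\rho\le w(\rho)$.

If $\rho\le\inf_X\Psi$, we may assume that $w(\rho)<+\infty$. For each integer $n\ge1$, let $x_n$ minimise $\Phi+n\Psi$, so that $\Phi(x_n)+n(\Psi(x_n)-\rho)\le w(\rho)$. Since $\Psi(x_n)\ge\rho$ and $\Phi(x_n)\ge m(0)$, we obtain

$$
\Phi(x_n)\le w(\rho),\qquad \Psi(x_n)\le\rho+\frac{w(\rho)-m(0)}{n}.
$$

By the first inequality, a subsequence of $(x_n)$ converges weakly to some $x^*\in X$. Lower semicontinuity gives $\Psi(x^*)\le\rho$ and $\Phi(x^*)\le w(\rho)$. Hence $v(\rho)\le w(\rho)$. $\square$

**Remark** In the proof of (i) $\Leftrightarrow$ (iii), the standing assumptions serve only to make $m$ finite. Moreover, that proof and Lemma 1 are unchanged if $[0,+\infty[$ is replaced by any interval $I$ with more than one point. So (i) and (iii), with $\lambda$ ranging over $I$, are equivalent for any non-empty set $X$ and any $\Phi,\Psi:X\to\mathbb R$ such that $\Phi+\lambda\Psi$ is bounded below for each $\lambda\in I$ (compare [2]).
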